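# Exact Leibniz rules for coderivatives of expected-integral mappings at almost every parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general Leibniz rules for coderivatives of expected-integral multifunctions $\mathrm E_\Phi(x)=\int_T\Phi_t(x)\,d\mu\subset\mathbb R^m$ are upper estimates involving integrable selections of $\Phi$. We ask at which parameters $x\in\mathbb R^n$ they are equalities for all points of $\mathrm E_\Phi(x)$, all dual vectors, and all selections. For integrands given by $\mathcal C^1$ convex constraints, the answer is governed by $m$. If $m\le4$, this happens at almost every $x$, whatever the measure is, and the exceptional set has Hausdorff dimension at most $n-2+m/2$. This bound is sharp. If $m\ge5$, exactness can fail on an open set of parameters, even with two scenarios and $\mathcal C^{m-3}$ data. For inequality systems it is restored almost everywhere, in every dimension, if the data are sufficiently smooth or polynomial in the decision variable.

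**Keywords.** Stochastic programming · Integral multifunctions · Coderivatives · Leibniz rules · Morse–Sard theorem

**Mathematics Subject Classification.** 49J53, 90C15, 90C31, 58K05

## 1 Introduction

If $\Phi_t(x)\subset\mathbb R^m$ is the set of outcomes feasible in a scenario $t$ at a parameter $x\in\mathbb R^n$, then the attainable expected outcomes are described by the *expected-integral multifunction*
$$\mathrm E_\Phi(x):=\int_T\Phi_t(x)\,d\mu .$$
A point $y\in\mathrm E_\Phi(x)$ may be produced by many policies, which form the set
$$\mathcal S_\Phi(x,y):=\Big\{\mathbf y\in \mathrm L^1(T,\mathbb R^m)\ \Big|\ \int_T\mathbf y\,d\mu=y,\ \ \mathbf y(t)\in\Phi_t(x)\text{ a.e.}\Big\}.$$
Each of them gives a candidate for the coderivative of $\mathrm E_\Phi$ at $(x,y)$, namely
$$L(x,\mathbf y,v):=\int_TD^*\Phi_t\big(x,\mathbf y(t)\big)(v)\,d\mu,\qquad v\in\mathbb R^m.$$

Mordukhovich and Pérez-Aros [12] proved, under Lipschitzian assumptions, that every candidate contains the regular coderivative. Their union contains the limiting coderivative when $\mathcal S_\Phi$ is inner semicompact. These estimates underlie the sensitivity analysis in [13]. Equality is known for regular integrands whose values at $x$ are singletons [12, Theorem 5.7], and for sums of convex-graph mappings [11]. Even for linear systems $A_t(x)y\le b_t(x)$, however, different policies can give different candidates.

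We ask *how often* this happens. Call the Leibniz rule *exact at $x$* if
$$\widehat D^*\mathrm E_\Phi(x,y)(v)=D^*\mathrm E_\Phi(x,y)(v)=L(x,\mathbf y,v)\tag{1.1}$$
for **all** $y\in\mathrm E_\Phi(x)$, **all** $\mathbf y\in\mathcal S_\Phi(x,y)$, and **all** $v\in\mathbb R^m$. At such a parameter, any one policy determines the coderivative. Our main result is that, for the class of $\mathcal C^1$ constraint systems convex in $y$, *exactness at almost every parameter is guaranteed if and only if $m\le4$*. The number of parameters, the number of constraints, and the atoms of $\mu$ play no role.

The closest almost-everywhere results concern scalar functions. Bolte, Le and Pauwels [4] showed that integration preserves conservative gradients. Pauwels [14] and Bolte, Pauwels and Traoré [5] justified envelope formulas almost everywhere for definable programs. Applied to the support function of $\mathrm E_\Phi$, results of this kind discard a null set of pairs $(x,v)$, or a null set of parameters depending on $v$. In (1.1) one null set must serve all $v$, and this is the source of the dimensional restriction. The Sard theorem for tame multifunctions [9] is also unavailable, since integration against a general measure destroys definability.

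The proof has two main steps. We first show that a failure of (1.1) is detected, with positive probability, by $m$ independently drawn scenarios. We then show that, for fixed scenarios, the offending parameters are controlled to second order by a point of $\mathbb R^{m-2}$. The second step is inspired by the work of Pavlica and Zajíček [15], which continues [6] and relates boundary segments of convex bodies in $\mathbb R^m$ to d.c. functions on $\mathbb R^{m-2}$. Our counterexample uses Grinberg's version [8] of Whitney's function [17].

Section 2 fixes the setting. Section 3 computes the regular coderivative at every point, and Section 4 carries out the reduction to $m$ scenarios. Section 5 contains the positive results, whose sharpness is examined in Section 6. Section 7 records what remains open.

Throughout, $(T,\mathcal A,\mu)$ is a complete finite measure space, $\mathbb B$ is the closed unit ball, $\mathcal H^\sigma$ is Hausdorff measure, and $\dim$ is Hausdorff dimension. Integrals of multifunctions are Aumann integrals.

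## 2 Preliminaries and Standing Assumptions

Let $\widehat N$ and $N$ be the regular and limiting normal cones [16]. The *limiting coderivative* of a multifunction $F$ is
$$D^*F(x,y)(v):=\big\{w\ \big|\ (w,-v)\in N\big((x,y);\operatorname{gph}F\big)\big\},$$
and the *regular coderivative* $\widehat D^*F$ is obtained by using $\widehat N$ instead. If $\operatorname{gph}F$ is closed, the relation $w\in D^*F(x,y)(v)$ is closed in $(x,y,v,w)$. Fix an open set $U\subset\mathbb R^n$.

**Definition 2.1 (convex systems).** A multifunction $F\colon U\rightrightarrows\mathbb R^m$ with nonempty compact convex values is a *convex system* if
$$F(x)=\{y\mid g(x,y)\in C\},$$
where $C\subset\mathbb R^q$ is closed and convex, $g\colon U\times\mathbb R^m\to\mathbb R^q$ is $\mathcal C^1$, and for all $(x,y)\in\operatorname{gph}F$ and $\lambda\in N(g(x,y);C)$:

**(a)** the function $\langle\lambda,g(x,\cdot)\rangle$ is convex;

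**(b)** $\nabla_yg(x,y)^*\lambda=0$ implies $\lambda=0$.

This covers inequalities convex in $y$ under the Slater condition, and linear conic systems under the Robinson condition. No convexity in $x$ is required.

**Lemma 2.2 (coderivatives of convex systems).** *Let $F$ be a convex system.*

**(i)** *For $(x,y)\in\operatorname{gph}F$ we have*
$$D^*F(x,y)(v)=\big\{\nabla_xg(x,y)^*\lambda\ \big|\ \lambda\in N(g(x,y);C),\ \nabla_yg(x,y)^*\lambda=-v\big\}.$$
*This set is nonempty if and only if $y$ minimizes $\langle v,\cdot\rangle$ on $F(x)$.*

**(ii)** *Given $\varepsilon>0$, each point of $\operatorname{gph}F$ has a neighborhood $W$ such that*
$$\langle v,y'-y\rangle\ge\langle w,x'-x\rangle-\varepsilon\|v\|\,\|x'-x\|\tag{2.1}$$
*whenever $(x,y),(x',y')\in W\cap\operatorname{gph}F$ and $w\in D^*F(x,y)(v)$.*

**Proof.** For (i), apply [16, Theorem 6.14] to $g$ and to $g(x,\cdot)$. In both cases (b) gives the qualification condition.

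For (ii), represent $w$ by a multiplier $\lambda$ as in (i). By (b) and the closedness of the normal cone mapping, $\|\lambda\|\le K\|v\|$ near the given point. Hence, for small $W$,
$$\langle\lambda,g(x',y')-g(x,y')\rangle\ge\langle w,x'-x\rangle-\varepsilon\|v\|\,\|x'-x\|.$$
By (a) we also have $\langle\lambda,g(x,y')-g(x,y)\rangle\ge-\langle v,y'-y\rangle$. The sum of the two left-hand sides is nonpositive because $g(x',y')\in C$. This gives (2.1). $\square$

Our **standing assumptions** are as follows. The mapping $\Phi$ is a set-valued normal integrand, i.e., $t\mapsto\operatorname{gph}\Phi_t$ is measurable and closed-valued. Each $\Phi_t$ is a convex system on $U$, with data $(g_t,C_t)$. Finally, there are integrable functions $\kappa,\ell\ge0$ such that
$$\Phi_t(x)\subset\kappa(t)\mathbb B,\qquad \Phi_t(x')\subset\Phi_t(x)+\ell(t)\|x'-x\|\mathbb B\qquad(t\in T,\ x,x'\in U).\tag{2.2}$$
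These are the integrable boundedness and integrable Lipschitz conditions of [12]. They imply that
$$\|w\|\le\ell(t)\|v\|\quad\text{whenever }x\in U\text{ and }w\in D^*\Phi_t(x,y)(v).\tag{2.3}$$
We write $Z_\Phi$ for the set of $x\in U$ at which the Leibniz rule is not exact.

**Proposition 2.3 (known results on integration).**

**(i)** [12, Proposition 3.2] *The multifunction $t\mapsto\operatorname{gph}D^*\Phi_t$ is graph measurable.*

**(ii)** [12, Theorem 5.3] *If $x\in U$ and $\mathbf y\in\mathcal S_\Phi(x,y)$, then $\widehat D^*\mathrm E_\Phi(x,y)(v)\subset L(x,\mathbf y,v)$ for all $v$.*

**(iii)** [1] *Let measurable functions $\mathbf f_k\colon T\to\mathbb R^p$ have a common integrable bound, and let their integrals converge. Then there is an integrable $\mathbf f$ such that $\int_T\mathbf f\,d\mu=\lim_k\int_T\mathbf f_k\,d\mu$ and $\mathbf f(t)$ is a cluster point of $\{\mathbf f_k(t)\}$ for a.e. $t$.*

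The integrable quasi-Lipschitzian property required in [12] for (ii) follows from (2.3).

**Lemma 2.4 (nonemptiness of the candidates).** *If $L(x,\mathbf y_0,v)\ne\emptyset$ for some $\mathbf y_0\in\mathcal S_\Phi(x,y)$, then $L(x,\mathbf y,v)\ne\emptyset$ for every $\mathbf y\in\mathcal S_\Phi(x,y)$, and $\mathbf y(t)$ minimizes $\langle v,\cdot\rangle$ on $\Phi_t(x)$ for a.e. $t$.*

**Proof.** By Lemma 2.2(i), $\mathbf y_0(t)$ is a minimizer a.e. The function $\langle v,\mathbf y-\mathbf y_0\rangle$ is therefore nonnegative and has zero integral, so $\mathbf y(t)$ is also a minimizer a.e. Thus $D^*\Phi_t(x,\mathbf y(t))(v)\ne\emptyset$ a.e. This multifunction has a measurable selection by Proposition 2.3(i), and the selection is integrable by (2.3). $\square$

## 3 Pointwise Coderivative Formulas

The first formula below shows that the estimates of Proposition 2.3(ii), taken together, are sharp. The second is the rule of [12, Theorem 5.4]. We repeat its short proof in a form that does not use inner semicompactness.

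**Theorem 3.1 (computation of the regular coderivative).** *For $x\in U$, $y\in\mathrm E_\Phi(x)$, and $v\in\mathbb R^m$ we have*
$$\widehat D^*\mathrm E_\Phi(x,y)(v)=\bigcap_{\mathbf y\in\mathcal S_\Phi(x,y)}L(x,\mathbf y,v),\qquad D^*\mathrm E_\Phi(x,y)(v)\subset\bigcup_{\mathbf y\in\mathcal S_\Phi(x,y)}L(x,\mathbf y,v).$$
*Consequently, $x\in Z_\Phi$ if and only if $L(x,\mathbf y^+,v)\neq L(x,\mathbf y^-,v)$ for some $y$, $v$, and $\mathbf y^\pm\in\mathcal S_\Phi(x,y)$.*

**Proof.** Let $w$ belong to the intersection, and fix $\mathbf y_0\in\mathcal S_\Phi(x,y)$. By Lemma 2.4, $y$ minimizes $\langle v,\cdot\rangle$ on $\mathrm E_\Phi(x)$. Suppose that $w\notin\widehat D^*\mathrm E_\Phi(x,y)(v)$. Then there are $\varepsilon>0$ and $(x_k,y_k)\to(x,y)$ in $\operatorname{gph}\mathrm E_\Phi$ with
$$r_k:=\|x_k-x\|>0,\qquad \frac{x_k-x}{r_k}\to h,\qquad \frac{\langle v,y_k-y\rangle}{r_k}\le\langle w,h\rangle-\varepsilon .$$
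Here $x_k=x$ is excluded by the minimality of $y$. Choose $\mathbf y_k\in\mathcal S_\Phi(x_k,y_k)$ and put
$$a_k(t):=\min\Big\{\frac{\langle v,\mathbf y_k(t)-\mathbf y_0(t)\rangle}{r_k},\ \ell(t)\|v\|\Big\}.$$
Since $\mathbf y_0(t)$ is a minimizer, (2.2) gives $|a_k|\le\ell\|v\|$. Apply Proposition 2.3(iii) to a subsequence of $(a_k,\mathbf y_k)$. We obtain $(a,\mathbf y)$ with $\mathbf y\in\mathcal S_\Phi(x,y)$ and $\int_Ta\,d\mu\le\langle w,h\rangle-\varepsilon$.

By the choice of $w$, we can write $w=\int_T\mathbf w\,d\mu$ with $\mathbf w(t)\in D^*\Phi_t(x,\mathbf y(t))(v)$. For a.e. $t$ we have $\langle v,\mathbf y(t)\rangle=\langle v,\mathbf y_0(t)\rangle$, and $(a_k(t),\mathbf y_k(t))\to(a(t),\mathbf y(t))$ along a subsequence depending on $t$. Along it, (2.1) and (2.3) yield $a(t)\ge\langle\mathbf w(t),h\rangle$. Integration gives a contradiction. Together with Proposition 2.3(ii), this proves the first formula.

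Now let $w\in D^*\mathrm E_\Phi(x,y)(v)$. Take $(x_k,y_k,v_k,w_k)\to(x,y,v,w)$ with $w_k\in\widehat D^*\mathrm E_\Phi(x_k,y_k)(v_k)$, and take $\mathbf y_k\in\mathcal S_\Phi(x_k,y_k)$. Then $w_k=\int_T\mathbf w_k\,d\mu$ with $\mathbf w_k(t)\in D^*\Phi_t(x_k,\mathbf y_k(t))(v_k)$. Applying Proposition 2.3(iii) to $(\mathbf y_k,\mathbf w_k)$ and using the closedness of $\operatorname{gph}D^*\Phi_t$, we find $\mathbf y\in\mathcal S_\Phi(x,y)$ with $w\in L(x,\mathbf y,v)$.

The last assertion follows since $\widehat D^*\mathrm E_\Phi\subset D^*\mathrm E_\Phi$. $\square$

For the amenable integrands of [12, Section 6], this settles the question.

**Corollary 3.2 (amenable integrands).** *Suppose that $\Phi_t(x)=F_t(\pi_t(x))$, where $F_t$ has closed convex graph, $\pi_t$ is $\mathcal C^1$, and $\pi_t(U)\subset\operatorname{int}\operatorname{dom}F_t$. Then $Z_\Phi=\emptyset$.*

**Proof.** Use Lemma 2.2(i) with $g_t(x,y)=(\pi_t(x),y)$ and $C_t=\operatorname{gph}F_t$. A vector $(z^*,-v)$ normal to this convex set at $(z,y)$ is also normal at $(z,y')$ for every other minimizer $y'$ of $\langle v,\cdot\rangle$ on $F_t(z)$. By Lemma 2.4, all the candidates coincide. $\square$

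The situation changes when $x$ and $y$ interact in the constraints.

**Example 3.3 (dependence on the selection).** Take two scenarios of unit mass with $\Phi_\pm(x)=\{(s,\pm sx)\mid 0\le s\le1\}$, $|x|<1$. Let $x=0$, $y=(1,0)$, and $v=(0,1)$. The selection with values $(s,0)$ and $(1-s,0)$ gives $L=\{2s-1\}$. Hence $0\in Z_\Phi$.

## 4 Reduction to Finitely Many Scenarios

The following notion isolates the configuration seen in Example 3.3.

**Definition 4.1 (resonances).** A *resonance* of convex systems $F_1,\dots,F_m$ is a tuple $\gamma=\big(x,v,(c_j,y_j^\pm,w_j^\pm)_{j=1}^m\big)$ with $x\in U$, $c_j\in\mathbb R$, $y_j^\pm\in F_j(x)$, and $w_j^\pm\in D^*F_j(x,y_j^\pm)(v)$, such that the vectors $d_j:=y_j^+-y_j^-$ are not all zero and
$$\sum_jc_jd_j=0,\qquad \omega:=\sum_jc_j(w_j^+-w_j^-)\ne0.\tag{4.1}$$
We write $R(F_1,\dots,F_m)$ for the set of parameters $x$ occurring in resonances.

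By Lemma 2.2(i) and condition (b), every resonance satisfies
$$v\ne0,\qquad\langle v,d_j\rangle=0\quad(j=1,\dots,m).\tag{4.2}$$
For $\tau=(t_1,\dots,t_m)\in T^m$, put $R(\tau):=R(\Phi_{t_1},\dots,\Phi_{t_m})$.

**Theorem 4.2 (sampling principle).** *If $R(\tau)$ is Lebesgue null for every $\tau\in T^m$, then so is $Z_\Phi$. If $\dim R(\tau)\le\sigma$ for every $\tau$, then $\dim Z_\Phi\le\sigma$.*

**Proof.** Equip $T^m$ with the completed product measure $\mu^m$. Let $\Gamma_k(\tau)$ be the set of resonances of $\Phi_{t_1},\dots,\Phi_{t_m}$ for which $\|\gamma\|\le k$ and each of $\operatorname{dist}(x;U^c)$, $\|\omega\|$, $\max_j\|d_j\|$ is at least $1/k$. These sets are compact. By Proposition 2.3(i), $\Gamma_k$ is graph measurable, hence measurable by completeness. Its projection to the $x$-space is measurable and compact-valued, hence graph measurable; see [16, Theorem 14.8].

Taking the union over $k$ shows that $R$ is graph measurable. By Tonelli's theorem, the set
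$$Z_0:=\big\{x\in U\ \big|\ \mu^m\{\tau\mid x\in R(\tau)\}>0\big\}$$
is Borel, and it is null for every $\sigma$-finite Borel measure that vanishes on all the sets $R(\tau)$.

We claim that $Z_\Phi\subset Z_0$. Let $x\in Z_\Phi$. Theorem 3.1 and Lemma 2.4 give $y$, $v$, distinct selections $\mathbf y^\pm\in\mathcal S_\Phi(x,y)$, and integrable selections $\mathbf w^\pm(t)\in D^*\Phi_t(x,\mathbf y^\pm(t))(v)$ with different integrals. By (2.3), $v\ne0$. Choose $e\in\mathbb R^n$ so that the function
$$\xi(t):=\big(\langle e,\mathbf w^+(t)-\mathbf w^-(t)\rangle,\ \mathbf y^+(t)-\mathbf y^-(t)\big)$$
has integral $(1,0)$. Let $V$ be the smallest linear subspace containing $\xi(t)$ for a.e. $t$. Then $(1,0)\in V$ and $V\not\subset\mathbb R\times\{0\}$. Moreover, $V\subset\mathbb R\times v^\perp$ by Lemma 2.4, so $\dim V\le m$.

By minimality of $V$, the function $\xi$ lies outside any given proper subspace of $V$ on a set of positive measure. Choosing $t_1,\dots,t_m$ successively and using Fubini's theorem, we see that $\xi(t_1),\dots,\xi(t_m)$ span $V$ for a set of tuples of positive measure. For almost every such tuple, a representation $(1,0)=\sum_jc_j\xi(t_j)$ gives a resonance at $x$. This proves the claim.

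The assertion on Lebesgue measure follows. Suppose finally that $\dim Z_0>\sigma'>\sigma$. Frostman's lemma [10, Theorem 8.8] provides a nonzero finite measure $\nu$ carried by $Z_0$ with $\nu(x+\rho\mathbb B)\le\rho^{\sigma'}$ for all $x$ and $\rho$. This measure vanishes on sets of dimension at most $\sigma$, and hence on $Z_0$, a contradiction. $\square$

## 5 Exact Leibniz Rules at Almost Every Parameter

It remains to estimate the deterministic sets $R(F_1,\dots,F_m)$. Although the data have only one derivative, convexity produces an estimate of second order. The variable $\zeta$ below is a form of Minty's parametrization of monotone relations, with two directions removed.

**Lemma 5.1 (quadratic estimate).** *Let $m\ge2$. Then $R(F_1,\dots,F_m)$ is the union of the $x$-projections of countably many compact sets $\Gamma$ of resonances with the following property. There are orthogonal coordinates $x=(x_1,\hat x)\in\mathbb R\times\mathbb R^{n-1}$, a continuous map $\zeta\colon\Gamma\to\mathbb R^{m-2}$, and a constant $K$ such that*
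$$|x_1'-x_1|\le K\|\zeta(\gamma')-\zeta(\gamma)\|^2+\|\hat x'-\hat x\|\qquad\text{for all }\gamma,\gamma'\in\Gamma.\tag{5.1}$$

**Proof.** Multiplying $v$ and all $w_j^\pm$ by a positive number preserves resonances. Fix a resonance $\bar\gamma$ with $\|\bar v\|=1$ and, after renumbering, $\bar d_1\neq0$. Let $\Gamma$ be the set of resonances with $\|\gamma-\bar\gamma\|\le\delta$ and $\langle v,\bar v\rangle=1$. It is compact for small $\delta>0$, and it contains a rescaling of every resonance sufficiently close to $\bar\gamma$. By the Lindelöf property, it suffices to prove (5.1) for small $\delta$.

For $\gamma,\gamma'\in\Gamma$, let $\Delta$ denote a primed quantity minus the unprimed one. The symbol $o(1)$ refers to $\delta\downarrow0$, uniformly in $\gamma,\gamma'$. The letter $K$ denotes constants independent of small $\delta$.

*Step 1: a common bound for the errors.* Put
$$\alpha_j^\pm:=\langle v,\Delta y_j^\pm\rangle-\langle\bar w_j^\pm,\Delta x\rangle,\qquad \beta_j^\pm:=\langle\bar w_j^\pm,\Delta x\rangle-\langle v',\Delta y_j^\pm\rangle .$$
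Applying (2.1) at $\gamma$ and at $\gamma'$ shows that each of these $4m$ numbers is at least $-o(1)\|\Delta x\|$. Their sum is $-\langle\Delta v,\Delta s\rangle$, where $s:=\sum_j(y_j^++y_j^-)$. With $Q:=\max\{0,-\langle\Delta v,\Delta s\rangle\}$, we therefore have
$$|\alpha_j^\pm|,\ |\beta_j^\pm|\le Q+o(1)\|\Delta x\|.$$

*Step 2: use of the resonance relations.* By (4.2),
$$\begin{aligned}\langle v,d_j'\rangle&=\langle v,\Delta d_j\rangle=\langle\bar w_j^+-\bar w_j^-,\Delta x\rangle+\alpha_j^+-\alpha_j^-,\\ \langle v',d_j\rangle&=-\langle v',\Delta d_j\rangle=-\langle\bar w_j^+-\bar w_j^-,\Delta x\rangle+\beta_j^+-\beta_j^-.\end{aligned}$$
In particular,
$$|\langle v,d_1'\rangle|+|\langle v',d_1\rangle|\le K(Q+\|\Delta x\|).\tag{5.2}$$
Multiply the first identity by $c_j'$ and sum over $j$. The left-hand side vanishes by (4.1), while $\sum_jc_j'(\bar w_j^+-\bar w_j^-)=\bar\omega+o(1)$. Hence
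$$|\langle\bar\omega,\Delta x\rangle|\le KQ+o(1)\|\Delta x\|.\tag{5.3}$$

*Step 3: removal of two directions.* Define
$$\vartheta:=\frac{\langle\bar s-s,\bar d_1\rangle}{\langle d_1,\bar d_1\rangle}=o(1),\qquad u:=s+\vartheta d_1 .$$
Then $\Delta u\perp\bar d_1$. We also have $\Delta v\perp\bar v$ and $\bar v\perp\bar d_1$. Let $P$ be the orthogonal projection onto the $(m-2)$-dimensional space $\{\bar v,\bar d_1\}^\perp$, and put $\zeta:=P(u-v)$. The three orthogonality relations give
$$-\langle\Delta v,\Delta u\rangle=-\langle P\Delta v,P\Delta u\rangle\le\tfrac14\|\Delta\zeta\|^2.$$
On the other hand, (4.2) and (5.2) give
$$|\langle\Delta v,\Delta u-\Delta s\rangle|=|\vartheta\langle v',d_1\rangle+\vartheta'\langle v,d_1'\rangle|\le o(1)(Q+\|\Delta x\|).$$
Thus $Q\le\frac14\|\Delta\zeta\|^2+o(1)(Q+\|\Delta x\|)$. Absorbing the term $o(1)Q$ and substituting into (5.3), we get
$$|\langle\bar\omega,\Delta x\rangle|\le K\|\Delta\zeta\|^2+o(1)\|\Delta x\|.$$
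Choosing the first coordinate axis along $\bar\omega\ne0$ yields (5.1) for small $\delta$. $\square$

The borderline case $m=4$ needs the following known fact, which is the planar case of Bates's theorem [2] in an intrinsic form. We include a proof.

**Lemma 5.2 (quadratic functions of two variables).** *Let $A\subset\mathbb R^2$ be compact, and let $\psi\colon A\to\mathbb R$ satisfy $|\psi(a)-\psi(b)|\le K\|a-b\|^2$. Then $\psi(A)$ is Lebesgue null.*

**Proof.** Write $|\cdot|$ for outer Lebesgue measure. Suppose the inequality holds with a constant $K'$ for all pairs in a set $B\subset A$ that are closer than some fixed distance. Covering $B$ by small squares then gives $|\psi(B)|\le2K'|B|$. In particular, the points of $A$ that are not density points have a null image.

Fix an integer $p\ge1$ and a density point $a\in A$. If $b\in A$ is close enough to $a$, every point $a+(i/p)(b-a)$ with $0<i<p$ lies within $\|b-a\|/p$ of $A$. Thus $a$ and $b$ are joined by $p$ steps in $A$, each of length at most $3\|b-a\|/p$, and so
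$$|\psi(b)-\psi(a)|\le9K\|b-a\|^2/p.$$
Let $B_k$ be the set of density points $a$ for which this holds whenever $b\in A$ and $\|b-a\|<1/k$. These sets increase to the set of all density points, and $|\psi(B_k)|\le18K|A|/p$. Let $k\to\infty$ and then $p\to\infty$. $\square$

We can now prove the main result.

**Theorem 5.3 (exact Leibniz rule in dimensions at most four).** *Under the standing assumptions, let $m\le4$. Then, for almost every $x\in U$,*
$$\widehat D^*\mathrm E_\Phi(x,y)(v)=D^*\mathrm E_\Phi(x,y)(v)=\int_TD^*\Phi_t\big(x,\mathbf y(t)\big)(v)\,d\mu$$
*for all $y\in\mathrm E_\Phi(x)$, $\mathbf y\in\mathcal S_\Phi(x,y)$, and $v\in\mathbb R^m$. Moreover, $Z_\Phi=\emptyset$ if $m=1$, and*
$$\dim Z_\Phi\le n-2+\frac m2\qquad\text{if }2\le m\le4.\tag{5.4}$$

**Proof.** If $m=1$, then (4.2) forces all $d_j$ to vanish. There are no resonances, so the set $Z_0\supset Z_\Phi$ in the proof of Theorem 4.2 is empty.

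Let $m\ge2$. By Theorem 4.2, it suffices to estimate the $x$-projection $X$ of one set $\Gamma$ from Lemma 5.1. Cover the range of $\hat x$ by $O(\rho^{-(n-1)})$ cubes of side $\rho$, and the range of $\zeta$ by $O(\rho^{-(m-2)/2})$ cubes of side $\sqrt\rho$. By (5.1), the parameters corresponding to one pair of cubes form a set of diameter $O(\rho)$. Thus $\dim X\le n-2+m/2$. In particular, $X$ is null if $m\le3$.

Let $m=4$. On the compact subset of $\Gamma$ where $\hat x$ has a given value, (5.1) shows that $x_1$ is a function of $\zeta\in\mathbb R^2$ satisfying the hypothesis of Lemma 5.2. Hence every section of the compact set $X$ parallel to the first axis is null. Fubini's theorem completes the proof. $\square$

In higher dimensions more structure is needed. The next theorem assumes that the sets $C_t$ are semialgebraic, as they are for inequality, second-order cone, and semidefinite constraints. The measure remains arbitrary.

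**Theorem 5.4 (exact Leibniz rule in all dimensions).** *In addition to the standing assumptions, let each $C_t$ be semialgebraic. Put $r_m:=m(2m-1)$.*

**(i)** *If every $g_t$ is $\mathcal C^r$, then $\dim Z_\Phi\le n-1+r_m/r$. If $r\ge r_m$, then $Z_\Phi$ is Lebesgue null.*

**(ii)** *If every $g_t$ is a polynomial in $y$ with coefficients $\mathcal C^1$ in $x$, then $\dim Z_\Phi\le n-1$.*

**Proof.** By Theorem 4.2 we may work with fixed systems $(g_j,C_j)$, $j=1,\dots,m$. Let $\Omega$ be the set of pairs $(x,\omega)$ for which there are $v\ne0$, $c_j$, $y_j^\pm$, and $\lambda_j^\pm\in N(g_j(x,y_j^\pm);C_j)$ such that
$$\nabla g_j(x,y_j^\pm)^*\lambda_j^\pm=(w_j^\pm,-v),\quad\langle v,d_j\rangle=0,\quad\sum_jc_jd_j=0,\quad\omega=\sum_jc_j(w_j^+-w_j^-).$$
Every resonance gives a point of $\Omega$ with $\omega\ne0$. The argument for (i) will use only these relations and the smoothness of $g_j$.

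**(i)** Each $C_j$ is a finite union of $\mathcal C^\infty$ manifolds [3]. It is therefore a countable union of sets $\{\phi=0\}$, where $\phi$ is a $\mathcal C^\infty$ submersion on an open set. A normal to $C_j$ at a point of such a set belongs to the range of $\nabla\phi^*$. For each of the countably many choices of submersions $\phi_j^\pm$, consider the $\mathcal C^r$ map
$$H\big(x,(c_j,y_j^\pm)_j\big):=\Big(\big(\phi_j^\pm(g_j(x,y_j^\pm))\big)_{j,\pm},\ \sum_jc_j(y_j^+-y_j^-)\Big),$$
defined on an open subset of $\mathbb R^{n+m+2m^2}$.

A point of $\Omega$ with $\omega\ne0$ yields a zero of one such $H$. At this zero, the row space of $\nabla H$ contains the $2m$ linear forms
$$\langle w_j^\pm,dx\rangle-\langle v,dy_j^\pm\rangle .$$
Since $\langle v,d_j\rangle=0$, it also contains $\sum_jc_j\langle v,dy_j^+-dy_j^-\rangle$, and hence $\langle\omega,dx\rangle$. The last form and the first $2m$ forms are linearly independent, so $\operatorname{rank}\nabla H\ge2m+1$.

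Select components $H_I$ whose differentials form a basis of the row space. The zero lies on the $\mathcal C^r$ manifold
$$M_I:=\{H_I=0,\ \nabla H_I\text{ is surjective}\},\qquad\dim M_I\le n-1+r_m .$$
It is a critical point of the projection $M_I\to\mathbb R^n$, because $\langle\omega,dx\rangle$ vanishes on the tangent space there.

By Federer's form of the Sard theorem [7, 3.4.3], the critical values of a $\mathcal C^r$ map from a $p$-manifold into $\mathbb R^n$, $p\ge n$, are $\mathcal H^{n-1+(p-n+1)/r}$-null. For $p<n$ the whole image has dimension at most $n-1$. Thus the parameters in question form an $\mathcal H^{n-1+r_m/r}$-null set, which proves (i).

**(ii)** Write $g_j(x,y)=P_j(\pi(x),y)$, where the $P_j$ are polynomial maps and the $\mathcal C^1$ map $\pi\colon U\to\mathbb R^p$ lists the coefficients. Form the set $\Omega$ for the maps $P_j$, with parameter $z\in\mathbb R^p$. It is semialgebraic.

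For a semialgebraic $\mathcal C^\infty$ manifold $S\subset\mathbb R^p$, let $S'$ be the set of $z\in S$ for which some $(z,\omega)\in\Omega$ has $\omega\not\perp T_zS$. The argument for (i), applied in charts of $S$, shows that $S'$ is null in $S$. Being semialgebraic, it is empty or has smaller dimension. Partition $S\setminus S'$ and $S'$ into semialgebraic manifolds, and repeat this procedure on the pieces of $S'$. Starting from $\mathbb R^p$, we obtain a finite partition into manifolds $S$ such that $\omega\perp T_zS$ whenever $z\in S$ and $(z,\omega)\in\Omega$.

If $x$ occurs in a resonance, then $\nabla\pi(x)^*\omega\ne0$ for some $(\pi(x),\omega)\in\Omega$. One of the local defining functions $\phi$ of the piece containing $\pi(x)$ therefore satisfies $\phi(\pi(x))=0$ and $\nabla(\phi\circ\pi)(x)\ne0$. All such $x$ lie on countably many $\mathcal C^1$ hypersurfaces, which proves (ii). $\square$

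**Corollary 5.5 (exact Lipschitzian bounds from one selection).** *If $x\in U\setminus Z_\Phi$, then $\mathrm E_\Phi$ is graphically regular at every point $(x,y)$ of its graph. For any $\mathbf y\in\mathcal S_\Phi(x,y)$, the exact bound of its Lipschitz-like property is*
$$\operatorname{lip}\mathrm E_\Phi(x,y)=\sup\big\{\|w\|\ \big|\ w\in L(x,\mathbf y,v),\ \|v\|\le1\big\}.$$

**Proof.** The graph is closed over $U$ by Proposition 2.3(iii). Combine (1.1) with the Mordukhovich criterion [16, Theorem 9.40]. $\square$

## 6 Failure of Exactness in Dimensions Five and Higher

A bilinear term can make a multiplier formula overestimate the derivative at one parameter; see, e.g., [5, Example 2.7]. We place such a term at every critical point of a Whitney-type function of $m-2$ variables while keeping the constraints convex.

**Theorem 6.1 (sharpness of the dimensional restrictions).** *Let $m\ge2$ and $r\ge2$ be integers, and let $\sigma>r$ satisfy $\sigma\ge m-2$. Put*
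$$\Theta:=\Big\{\sum_{j\ge1}p_j2^{-\sigma j}\ \Big|\ p_j\in\{0,1,\dots,2^{m-2}-1\}\Big\}.$$
*Suppose that $T$ splits into two sets of positive measure. Then there is an integrand $\Phi$ satisfying the standing assumptions on $U=\mathbb R^n$ with the following properties.*

**(i)** *It has two scenarios, each given by finitely many $\mathcal C^r$ inequalities that are affine in $x$, convex in $y$, and satisfy the Slater condition.*

**(ii)** *For every $x\in\Theta\times\mathbb R^{n-1}$ there are $y$, $v$, and $\mathbf y\in\mathcal S_\Phi(x,y)$ such that $D^*\mathrm E_\Phi(x,y)(v)\subset\{0\}$, while $L(x,\mathbf y,v)$ contains the coordinate vectors $\pm e_1$.*

*In particular, for $m\ge5$ there are $\mathcal C^{m-3}$ data with $Z_\Phi\supset[0,1]\times\mathbb R^{n-1}$. For $2\le m\le4$ the bound (5.4) cannot be lowered, even for $\mathcal C^2$ data.*

**Proof.** Put $k:=m-2$ and $b:=2^\sigma$, and choose $a$ with $2<a<b^{1/r}$.

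*Step 1: a function with critical values $\Theta$.* For $c>2$, consider the null Cantor set
$$A_c:=\Big\{\sum_{j\ge1}\epsilon_jc^{-j}\ \Big|\ \epsilon_j\in\{0,1\}\Big\}\subset[0,1].$$
Its gaps of generation $j$ have length $c^{-j}(c-2)/(c-1)$. Fix a smooth function $\psi\ge0$ of integral one with compact support in $(0,1)$. For a gap $I$ of $A_a$ of generation $j(I)$, let $\psi_I$ be $\psi$ composed with the increasing affine map of $I$ onto $(0,1)$. Define $\theta_0$ by
$$\theta_0(0)=0,\qquad\theta_0'=\frac{(b-2)(a-1)}{(b-1)(a-2)}\sum_I(a/b)^{j(I)}\psi_I .$$

The summands have disjoint supports. Those of generation $j$ have $\mathcal C^{r-1}$ norm $O((a^r/b)^j)$, and their squares have $\mathcal C^r$ norm $O((a^{r+2}/b^2)^j)$. Both bounds tend to zero, since $a^r<b$ and $r\ge2$. Thus $\theta_0$ and $(\theta_0')^2$ are $\mathcal C^r$ and are bounded together with their derivatives up to order $r$. Also, $\theta_0'=0$ on $A_a$. The increment of $\theta_0$ across each gap of $A_a$ is the length of the corresponding gap of $A_b$, so $\theta_0(A_a)=A_b$.

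For $z\in\mathbb R^k$ set
$$\theta(z):=\sum_{i=1}^k2^{i-1}\theta_0(z_i),\qquad\eta(z):=\|\nabla\theta(z)\|^2,$$
with $\theta=\eta=0$ if $k=0$. Both functions are $\mathcal C^r$, and $\|\nabla\eta\|\le K\sqrt\eta$. On $A:=(A_a)^k$ the functions $\nabla\theta$, $\eta$, and $\nabla\eta$ vanish. Writing the digits $p_j$ in binary shows that $\theta(A)=\Theta$.

*Step 2: convex constraints.* Let $\chi$ be a smooth compactly supported function equal to one on $[-2,2]$. Let $\rho$ be smooth and convex, with $\rho=0$ on $[-1,1]$ and $\rho''(s)\ge1$ for $|s|\ge2$. Define
$$f_\pm(x,s,z):=M\big(\|z\|^2+\rho(s)\big)+\chi(s)\big(s^2\eta(z)\mp s\theta(z)\big)\pm sx_1 .$$
For large $M$ these functions are convex in $(s,z)$. Indeed, for $|s|\ge2$ the Hessian is at least $(M-K)I$. For $|s|\le2$, its $ss$-entry is at least $2\eta$, its $sz$-block has norm at most $K\sqrt\eta$, and its $zz$-block is at least $(2M-K)I$. Here $K$ does not depend on $M$.

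For $|s|\le1$ we have $f_\pm=M\|z\|^2+s^2\eta(z)\pm s(x_1-\theta(z))$. Put
$$F(x):=\big\{(s,z,h)\in\mathbb R\times\mathbb R^k\times\mathbb R\ \big|\ -1\le s\le1,\ \ f_\pm(x,s,z)\le h\le Mk+2\big\},$$
where both signs are imposed. With $D:=\{(z,h)\mid M\|z\|^2\le h\le Mk+2\}$ we have
$$\{0\}\times D\subset F(x)\subset[-1,1]\times D.\tag{6.1}$$
Thus $F$ is uniformly bounded, and $y^0:=(0,0,1)$ is a Slater point for every $x$. If $y\in F(x)$ and $\delta=\|x'-x\|$, convexity gives $(y+\delta y^0)/(1+\delta)\in F(x')$. Hence $F$ is Lipschitzian.

Let $G:=[-2,2]^m$, and split $T$ into sets $T_1,T_2$ of positive measure. Define $\Phi_t:=F/\mu(T_1)$ on $T_1$ and $\Phi_t\equiv G/\mu(T_2)$ on $T_2$. The standing assumptions and (i) hold, and $\mathrm E_\Phi(x)=F(x)+G$.

*Step 3: failure of the rule.* By (6.1),
$$\mathrm E_\Phi(x)\cap\{|s|\le2\}=[-2,2]\times\big(D+[-2,2]^{m-1}\big),$$
which is independent of $x$. Therefore $D^*\mathrm E_\Phi(x,y)(v)\subset\{0\}$ for all $v$ whenever the first coordinate of $y$ is zero.

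Let $x_1=\theta(z)$ with $z\in A$, and take
$$y^1:=(1,z,M\|z\|^2),\qquad y^2:=(-1,2,\dots,2,-2),\qquad v:=(0,-2Mz,1).$$
Both constraints $f_\pm-h\le0$ are active at $(x,y^1)$. Their gradients in $(s,z,h)$ equal $-v$, and their gradients in $x$ are $\pm e_1$. By Lemma 2.2(i), $\pm e_1\in D^*F(x,y^1)(v)$. Since $z\ge0$, the point $y^2$ minimizes $\langle v,\cdot\rangle$ on $G$, so the coderivative of the constant mapping $G$ there contains zero.

The selection equal to $y^i/\mu(T_i)$ on $T_i$ therefore satisfies $\pm e_1\in L(x,\mathbf y,v)$. Its integral $y=y^1+y^2$ has first coordinate zero, which proves (ii).

For $m\ge5$, choose $r=m-3$ and $\sigma=m-2$; then $\Theta=[0,1]$. If $\sigma>m-2$, the set $\Theta$ consists of $2^{m-2}$ disjoint copies of itself scaled by $2^{-\sigma}$, so
$$\dim(\Theta\times\mathbb R^{n-1})=n-1+\frac{m-2}{\sigma}.$$
For $2\le m\le4$, taking $r=2$ and letting $\sigma\downarrow2$ shows that (5.4) is sharp. $\square$

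In this example the upper estimates for both the regular and the limiting coderivative are strict. The true Lipschitzian bound at $(x,y)$ is zero, whereas the expression in Corollary 5.5 is positive.

## 7 Concluding Remarks

For random $\mathcal C^1$ convex systems with values in $\mathbb R^m$, one selection determines the coderivative of the expected-integral mapping at every point over almost every parameter when $m\le4$. For each $m\ge5$ this can fail on an open set. The dimension of the exceptional set is determined sharply, and linear conic systems with $\mathcal C^1$ coefficients have exceptional sets of dimension at most $n-1$ for all $m$.

We have not determined the least smoothness of inequality constraints that guarantees exactness almost everywhere when $m\ge5$. Theorems 5.4 and 6.1 place it between $m-2$ and $m(2m-1)$. Integrands with nonconvex values are also left open.
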